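# Small Coalitions Generically Reach Pareto Optimality in Multiobjective Network Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Agents on a connected graph share one divisible resource. Each of $K$ network objectives is a sum of local, twice continuously differentiable, strongly convex costs. This article asks how large a connected coalition must be allowed to trade so that the absence of an improving trade implies Pareto optimality. For almost every choice of the linear cost coefficients, $K+1$ agents suffice on every 2-connected graph, and $2K$ agents suffice on every connected graph. Both numbers are sharp: on networks with at least $2K$ agents, smaller coalitions can fail for an open set of coefficients, in the first case on any graph and in the second on a path. The main step is geometric. Among point configurations indexed by a 2-connected graph with $N$ vertices, those with no connected affine basis have codimension at least $N$. The results yield a distributed algorithm that uses no prescribed weights and never increases any objective. For almost all linear coefficients it converges to a Pareto optimum, exponentially fast if $N\ge 2K-1$.

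**Index Terms**—Distributed algorithms, graph connectivity, multiobjective optimization, Pareto optimality, resource allocation.

## I. INTRODUCTION

Resource allocation with one smooth convex objective can be settled between neighbors. If no two adjacent agents gain from a transfer, then marginal costs agree along every edge, and on a connected graph the allocation is optimal. Center-free algorithms rest on this fact [2], [3].

With several objectives, distributed methods usually proceed through a scalar criterion. The weights are fixed beforehand in [4], [5], and are averaged over the network in [6]. Li and Ding [1] give each agent $K$ costs, construct local weighted $L_p$ preference indices online, and minimize their sum on any connected graph. Their model suggests a more basic question. Suppose that no preference is formed at all, and nearby agents simply trade whenever the trade improves the network objectives. *How many agents must be able to trade together for this process to stop only at a Pareto optimum, and how does the number depend on the graph?*

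Two lines of work come close. In exchange economies, optimality within groups of bounded size is compared with Pareto optimality in [7], [8], and bilateral trade on a network is studied in [9]. There each trader has its own objective, and the groups in [7], [8] may be scattered arbitrarily. In multiobjective block descent, Santa Cruz Calderón *et al.* [10] show that monotone steps within the blocks of a partition can stall on an open set of non-Pareto-stationary points. They restore convergence by a step in all variables, as does [11]. Such a step involves the whole network.

This article answers the question for the model of [1], with twice continuously differentiable, strongly convex costs and fixed network objectives.

1. For almost all linear cost coefficients, connected coalitions of $K+1$ agents suffice on every 2-connected graph, and those of $2K$ agents suffice on every connected graph (Theorem 2).
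2. If $N>K$, coalitions of $K$ agents fail on an open set of coefficients, even on the complete graph. If $K\ge2$ and $N\ge2K$, coalitions of $2K-1$ agents fail on a path for suitable quadratic costs and an open set of coefficients. For $K\ge2$ and exceptional coefficients, the required size exceeds the diameter of the graph (Section IV).
3. For almost all coefficients, common descent within $\lceil K/2\rceil$ hops on a 2-connected graph, or $K$ hops on a connected graph, converges to a Pareto optimum. The convergence is exponential if $N\ge2K-1$ (Theorem 3).

Thus a ring generically needs no larger coalitions than a complete graph, while the loss of one link can almost double the size needed.

The bound $K+1$ is the main result, and it follows from a codimension estimate (Theorem 1). For a cycle, the configurations involved lie in positroid varieties, whose codimensions are known [12], [13]. For general incidence conditions, counting equations can overestimate the codimension [13]. We overcome this by reducing a 2-connected graph to a cyclic order with one attached subgraph. Connectivity also governs the affine rigidity of generic configurations [14]. Here, however, we must control every configuration in an $(N-1)$-parameter family, including the degenerate ones.

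Section II states the problem. Section III proves the upper bounds and analyzes the algorithm. Section IV gives the examples that establish sharpness, and Section V concludes.

*Notations:* The all-ones vector is $\mathbf 1$, and $\Delta=\{w\in\mathbb R^K_{\ge0}:\mathbf 1^Tw=1\}$. Vector inequalities are componentwise. For a nonempty $S\subseteq\{1,\dots,N\}$, $\Pi_S$ is the orthogonal projection of $\mathbb R^N$ onto the vectors that are supported in $S$ and sum to zero. For a vector $p$ and a linear functional $a$, $p\otimes a$ is the map $z\mapsto a(z)p$.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Graph Theory

Let $\mathcal G$ be a simple undirected graph on $\mathcal V=\{1,\dots,N\}$. A vertex set is *connected* if it induces a connected subgraph. A graph is *2-connected* if it has at least three vertices and remains connected after the deletion of any one. The *blocks* of a connected graph are its bridges and its maximal 2-connected subgraphs. We use two standard facts.

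**(G1)** Let $e=uv$ be an edge of a 2-connected graph $H$. Every cut vertex of $H-e$ separates $u$ from $v$. Hence the blocks of $H-e$ form a chain $H_1,\dots,H_q$. There are distinct vertices $t_0=u,t_1,\dots,t_q=v$ with $t_{\ell-1},t_\ell\in H_\ell$, consecutive blocks $H_\ell,H_{\ell+1}$ share only $t_\ell$, and other pairs of blocks are disjoint.

**(G2)** For distinct vertices $s,t$ of a block, its vertices can be ordered from $s$ to $t$ so that all initial and final segments are connected. This is an $st$-numbering [15] of the block with the edge $st$ added.

### B. Preliminary Lemma

*Lemma 1 ([16, Ch. 2]):* A semialgebraic set of dimension $n$ is a finite union of smooth submanifolds whose largest dimension is $n$. Its closure is semialgebraic and also has dimension $n$.

We also use the elementary fact that a $C^1$ image in $\mathbb R^n$ of a manifold of dimension less than $n$ has measure zero.

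### C. Problem Formulation

Agent $i$ has demand $d_i$ and receives $x_i\in\mathbb R$. The feasible set is

$$X=\Big\{x\in\mathbb R^N:\sum_i x_i=\sum_i d_i\Big\}.$$

The local costs and the network objectives $F=(F^1,\dots,F^K)$ are

$$C_i^k(x_i)=f_i^k(x_i)+b_i^kx_i,\qquad F^k(x)=\sum_{i=1}^NC_i^k(x_i).\tag{1}$$

The functions $f_i^k$ and the demands are fixed. "Almost every" refers to Lebesgue measure on the coefficients $b=(b_i^k)\in\mathbb R^{N\times K}$.

*Assumption 1:* Each $f_i^k$ is twice continuously differentiable and $\mu$-strongly convex, with $\mu>0$.

*Assumption 2:* The graph $\mathcal G$ is connected.

*Definition 1:* A coalition $S\subseteq\mathcal V$ *can improve* $x\in X$ if some $y\in X$ agrees with $x$ outside $S$ and satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. The allocation $x$ is *Pareto optimal* if $\mathcal V$ cannot improve it. It is *$m$-locally optimal* if no connected coalition of at most $m$ agents can improve it.

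*Remark 1:* In [1], the sums in (1) carry positive coefficients that depend on the preferences. Here the objectives are fixed before trading starts, and any such coefficients are absorbed into the costs.

Let $g_i\in\mathbb R^K$ be the vector of marginal costs $\nabla C_i^k(x_i)$, and let $\Gamma(x)\in\mathbb R^{N\times K}$ have rows $g_i^T$. For any matrix $\Gamma$ with rows $g_i^T$, put $p_i=(g_i,1)\in\mathbb R^{K+1}$. The terms *rank*, *independent*, *spanning* and *basis*, applied to $S\subseteq\mathcal V$, refer to the family $(p_i)_{i\in S}$ in the space $U=\operatorname{span}\{p_i:i\in\mathcal V\}$. Thus $S$ is spanning exactly when its points $g_i$ have the same affine hull as all $N$ points.

## III. DISTRIBUTED ALGORITHM AND CONVERGENCE ANALYSIS

We first determine when local optimality implies Pareto optimality, and then design the algorithm.

### A. A First-Order Test

For a nonempty coalition $S$, define

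$$w_S\in\operatorname*{argmin}_{w\in\Delta}\|\Pi_S\Gamma(x)w\|,\qquad v_S(x)=-\Pi_S\Gamma(x)w_S.\tag{2}$$

This is the steepest common descent direction of Fliege and Svaiter [17], restricted to trades within $S$.

*Lemma 2:* Under Assumption 1, $v_S$ is well defined and continuous, and

$$\nabla F^k(x)^Tv_S(x)\le-\|v_S(x)\|^2,\qquad k=1,\dots,K.\tag{3}$$

The following are equivalent for $x\in X$:

1. $S$ cannot improve $x$.
2. $v_S(x)=0$.
3. For some $w\in\Delta$, the number $w^Tg_i$ is the same for all $i\in S$.
4. The only $y\in X$ that agrees with $x$ outside $S$ and has $F(y)\le F(x)$ is $x$.

*Proof:* The vector $-v_S$ is the unique point of least norm in the convex hull of the vectors $\Pi_S\nabla F^k$. Uniqueness and the compactness of $\Delta$ give continuity, and the projection inequality gives (3). If $v_S\ne0$, a short step along it improves $x$, so 1) implies 2). By (2), 2) implies 3). Under 3), $x$ is the unique minimizer of the strictly convex function $w^TF$ among feasible allocations that agree with it outside $S$. This gives 4), which implies 1). ∎

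If $S$ is spanning, an affine function that is constant on its points is constant on all the points. Consequently,

$$\text{if a spanning coalition cannot improve }x,\text{ then }x\text{ is Pareto optimal.}\tag{4}$$

A basis has at most $K+1$ members. The task is therefore to find a connected one.

### B. Connected Bases

Throughout Lemmas 3–6, fix a matrix $\Gamma$ for which *no connected set is a basis*, and put $R=\dim U$. The $p_i$ are nonzero, so $R\ge2$. Every connected independent set has at most $R-1$ elements, and no edge is spanning.

A *dependency* is a vector $c\in\mathbb R^N$ with $\sum_ic_ip_i=0$. For $S\subseteq\mathcal V$, let $\mathcal N(S)\subseteq(U^*)^N$ be the span of the families

$$(c_ia)_{i\in\mathcal V},\tag{5}$$

where $c$ is a dependency supported in $S$, and $a\in U^*$ satisfies $a(p_i)=0$ whenever $c_i\ne0$. Put $\nu(S)=\dim\mathcal N(S)$. These families will give linear constraints on deformations of $\Gamma$ that preserve all ranks. We aim to show that $\nu(\mathcal V)\ge N$ when $\mathcal G$ is 2-connected.

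*Lemma 3:* Let $A,D\subseteq\mathcal V$ be disjoint. Let $\{\alpha_1,\dots,\alpha_s\}\subseteq A$ and $\{\gamma_1,\dots,\gamma_t\}\subseteq D$ be independent, with $t\le R-1$, and write

$$T(i,j)=\{\alpha_1,\dots,\alpha_i,\gamma_1,\dots,\gamma_j\}.$$

If $T(\min\{s,R-j\},j)$ is dependent for $n$ values of $j\in\{1,\dots,t\}$, then

$$\nu(A\cup D)\ge\nu(A)+\nu(D)+n.$$

*Proof:* The linear map $\Phi(\sigma)=\sum_{i\in A}p_i\otimes\sigma_i$ vanishes on the direct sum $\mathcal N(A)\oplus\mathcal N(D)$. It suffices to show that $\Phi(\mathcal N(A\cup D))$ has dimension at least $n$.

Let $(i_\ell,j_\ell)$ run over the componentwise minimal pairs for which $T(i,j)$ is dependent. Both entries are positive, and the $i_\ell$ are distinct. By minimality, $T(i_\ell,j_\ell)$ has rank $i_\ell+j_\ell-1$ and carries a dependency $c^\ell$ that is nonzero at $\alpha_{i_\ell}$. The vectors $y_\ell=\sum_{i\in A}c_i^\ell p_i$ are therefore triangular with respect to $p_{\alpha_1},\dots,p_{\alpha_s}$, and hence independent.

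The image of $\Phi$ contains $y_\ell\otimes a$ for every $a$ that annihilates $T(i_\ell,j_\ell)$. Its dimension is thus at least

$$\sum_\ell(R+1-i_\ell-j_\ell).$$

Each of the $n$ given values of $j$ satisfies $j_\ell\le j\le R-i_\ell$ for some $\ell$. That range contains $R+1-i_\ell-j_\ell$ integers, so the sum is at least $n$. ∎

For $\beta\in A$, let $h_\beta(A)$ be the largest size of a connected independent subset of $A$ containing $\beta$. Define

$$\delta_\beta(A)=\nu(A)-|A|+h_\beta(A).\tag{6}$$

*Lemma 4:* If $\beta\in A$, $A\cap D=\emptyset$, and $D\cup\{\beta\}$ is connected, then $\delta_\beta(A\cup D)\ge\delta_\beta(A)$.

*Proof:* We use induction on $|D|$, for all $A$ and $\beta$ at once. The empty case is trivial. If $D$ is disconnected, add its components one at a time.

Let $D$ be connected, and let $\gamma\in D$ be adjacent to $\beta$. The induction hypothesis for $\{\gamma\}$ and $D\setminus\{\gamma\}$ gives $\delta_\gamma(D)\ge\delta_\gamma(\{\gamma\})=0$. Put

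$$s=h_\beta(A),\qquad t=h_\gamma(D),\qquad h=h_\beta(A\cup D)\ge s.$$

Choose sets that attain $s$ and $t$. Order them, starting from $\beta$ and $\gamma$, so that their initial segments are connected.

For $h-s<j\le t$, the set $T(\min\{s,R-j\},j)$ is connected, contains $\beta$, and has $\min\{s+j,R\}>h$ elements. It is therefore dependent. Lemma 3 and $\nu(D)\ge|D|-t$ give

$$\nu(A\cup D)\ge\nu(A)+(|D|-t)+(t-h+s),$$

which is the claim. ∎

The next lemma concerns a cyclic order, which need not follow the edges of $\mathcal G$. An *interval* is a set of consecutive elements. Cyclic rank conditions are the subject of [12], [13]. We need a bound on $\nu$ itself and prove it directly.

*Lemma 5:* Let $W$ be a cyclically ordered spanning set in which every interval of size $R$ is dependent. If $I$ is an inclusion-maximal independent interval, then

$$\nu(W)\ge|W|+R-1-|I|.$$

*Proof:* The hypotheses force $|W|\ge R+1$. Let $\mathcal J$ be the set of minimal dependent intervals. Each $J\in\mathcal J$ has between 2 and $R$ elements and rank $|J|-1$. It carries a dependency $c^J$ that is nonzero at both ends. Different members of $\mathcal J$ have different first elements.

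We first prove

$$\nu(W)\ge\sum_{J\in\mathcal J}(R+1-|J|).\tag{7}$$

The annihilator of $J$ has dimension $R+1-|J|$. So it suffices to take functionals $a_J$ annihilating $J$ with

$$\sum_Jc_t^Ja_J=0\qquad(t\in W)\tag{8}$$

and to show that they all vanish.

For $t\in J$, let $y_{J,t}$ be the sum of $c_i^Jp_i$ from the first element of $J$ up to $t$. For $t\notin J$, let $y_{J,t}=0$. The sum is zero at the last element of $J$, so $y_{J,t}-y_{J,t-1}=c_t^Jp_t$ for every $t$, where $t-1$ is the cyclic predecessor. By (8), the operator

$$\Psi=\sum_Jy_{J,t}\otimes a_J\tag{9}$$

does not depend on $t$. Only intervals containing $t$ contribute to (9), so $\Psi p_t=0$. This holds for every $t$, and $W$ is spanning. Hence $\Psi=0$.

Now fix $t$, and consider the intervals in $\mathcal J$ that contain $t$ but do not end there. Their initial segments up to $t$ are nested and have distinct first elements. The longest segment is independent, since it is a proper part of a minimal dependent interval. The corresponding vectors $y_{J,t}$ are therefore independent, and $\Psi=0$ gives $a_J=0$ for these intervals. Every $J$ occurs for some $t$, which proves (7).

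The right side of (7) counts the pairs consisting of an interval of size $R$ and a member of $\mathcal J$ inside it. Each of the $|W|$ intervals of size $R$ contains at least one member. This finishes the proof if $|I|=R-1$.

If $|I|\le R-2$, extend $I$ by one element on each side. Both one-sided extensions are dependent, so the result contains two different members of $\mathcal J$. It lies in $R-1-|I|$ intervals of size $R$, and each of these is counted at least twice. ∎

*Lemma 6:* Let $H$ be a 2-connected subgraph of $\mathcal G$ whose vertex set $V_H$ spans $U$, and let $u\in V_H$. There are a cyclically ordered spanning set $W\subseteq V_H$ and a vertex $\beta\in W$ such that:

1. every interval of $W$ is connected or is not spanning;
2. every interval containing $\beta$ is connected;
3. $(V_H\setminus W)\cup\{\beta\}$ is connected and contains $u$.

*Proof:* We use induction on the number of edges of $H$. Take an edge $e$ at $u$, and let $H_1,\dots,H_q$ and $t_0=u,\dots,t_q$ be as in (G1).

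Suppose that no block spans $U$. Order each $H_\ell$ from $t_{\ell-1}$ to $t_\ell$ by (G2), concatenate the orders, and close the cycle with $e$. Take $W=V_H$ and $\beta=u$. An interval containing none of the $t_\ell$ lies in one block, so it is not spanning. An interval containing some $t_\ell$ is a union of final segments, whole blocks and initial segments, joined at the $t_\ell$ or through $e$. It is therefore connected, and all three properties hold.

Suppose instead that some block $H_\ell$ spans $U$. It is not a single edge, so it is 2-connected. Apply the induction hypothesis to $H_\ell$ and $t_{\ell-1}$ to obtain $W$ and $\beta$. Properties 1) and 2) carry over.

The set $(V_H\setminus V_{H_\ell})\cup\{t_{\ell-1}\}$ contains $u$ and is connected. Indeed, the earlier blocks join $t_{\ell-1}$ to $u$. The later blocks, if any, remain connected after $t_\ell$ is removed and are joined to $u$ by $e$. This set shares $t_{\ell-1}$ with the connected set $(V_{H_\ell}\setminus W)\cup\{\beta\}$. Their union is $(V_H\setminus W)\cup\{\beta\}$, which proves 3). ∎

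**Theorem 1:** Let $\mathcal G$ be 2-connected. The matrices $\Gamma\in\mathbb R^{N\times K}$ for which no connected set is a basis form a semialgebraic set of dimension at most $NK-N$.

*Proof:* Fix such a matrix, and take $W$ and $\beta$ from Lemma 6 with $H=\mathcal G$. By property 1), no interval of $W$ is a basis, so Lemma 5 applies. Choose a maximal independent interval $I$ containing $\beta$. It is connected by property 2), so $h_\beta(W)\ge|I|$ and $\delta_\beta(W)\ge R-1$. Property 3) and Lemma 4 give $\delta_\beta(\mathcal V)\ge R-1$. Since $h_\beta(\mathcal V)\le R-1$,

$$\nu(\mathcal V)\ge N.\tag{10}$$

Partition the matrices in question according to the ranks of all subsets of $\mathcal V$. The finitely many classes are semialgebraic. By Lemma 1, it suffices to bound the dimension of a smooth manifold contained in one class.

Take a smooth curve in this manifold through $\Gamma$, with velocities $\dot p_i=(\dot g_i,0)$ there. Let $P$ be a linear projection of $\mathbb R^{K+1}$ onto $U$. Consider a generator (5). The support of $c$ has constant rank along the curve, so $c$ extends smoothly to dependencies supported in the same set. Differentiating $\sum_ic_ip_i=0$ and applying $aP$ gives $\sum_ic_i\,a(P\dot p_i)=0$. Thus each $\sigma\in\mathcal N(\mathcal V)$ defines a functional

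$$\dot\Gamma\mapsto\sum_i\sigma_i\big(P(\dot g_i,0)\big)$$

that vanishes on the tangent space.

If this functional is identically zero, then $\sigma_iP$ vanishes on $\mathbb R^K\times\{0\}$ for every $i$. By (5), it also vanishes on $p_i=(g_i,1)$, so $\sigma_i=0$. Hence (10) supplies $N$ independent constraints on the tangent space. ∎

*Remark 2:* The bound is attained. Take $K=2$ and a ring with $N=2n\ge6$, and place consecutive pairs of agents at the $n$ corners of a convex polygon. Every connected triple contains two equal points, and these configurations have dimension $2n=NK-N$.

### C. From Local to Pareto Optimality

For the rest of Section III, put

$$m=\begin{cases}K+1,&\text{if }\mathcal G\text{ is 2-connected},\\ 2K,&\text{otherwise.}\end{cases}\tag{11}$$

Let $Z$ be the set of matrices $\Gamma$ that have no connected spanning set of size at most $m$. Let $Y$ be the closed set of matrices in which some $2K-1$ agents have rank at most $K-1$. Call $b$ *regular* if

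$$\Gamma(x)\notin\overline Z\cup Y\qquad\text{for every }x\in X.\tag{12}$$

Perturbing linear terms to exclude degeneracy is a classical device; see [18].

**Theorem 2:** Under Assumptions 1 and 2, almost every $b$ is regular. For regular $b$ and $m$ as in (11), every $m$-locally optimal allocation is Pareto optimal.

*Proof:* The second assertion follows from (4) and (12). For the first, write $\Gamma(x)=\Gamma_0(x)+b$. The map $\Gamma_0$ is $C^1$, and its $i$th row depends only on $x_i$.

Consider $Y$, which is empty for $K=1$. For $K\ge2$, fix a set $S$ of $2K-1$ agents. If its rank is at most $K-1$, then $K$ of its points are affine combinations of the other $K-1$. Such configurations are covered by finitely many polynomial maps with

$$K(K-1)+K(K-2)=K|S|-2K$$

parameters. The variables $(x_i)_{i\in S}$ add only $2K-1$ parameters. So the rows of $b$ indexed by $S$ are confined to a null subset of $\mathbb R^{|S|\times K}$. By Fubini's theorem and a finite union over $S$, almost every $b$ has $\Gamma(x)\notin Y$ for all $x$.

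Suppose that $\mathcal G$ is 2-connected. Theorem 1 and Lemma 1 give $\dim\overline Z\le NK-N$. If $\Gamma(x)\in\overline Z$ for some $x\in X$, then $b$ lies in the image of

$$\overline Z\times X\to\mathbb R^{N\times K},\qquad(\Gamma,x)\mapsto\Gamma-\Gamma_0(x).$$

Since $\dim X=N-1$, the domain has dimension at most $NK-1$, and the image is null.

In the remaining case, $m=2K$, and it suffices to prove $Z\subseteq Y$. For $\Gamma\in Z$, take a minimal connected spanning set $S$. Then $|S|\ge2K+1$. Let $u,v$ be two leaves of a tree in $\mathcal G$ with vertex set $S$. Deleting either one preserves connectedness, so by minimality neither $p_u$ nor $p_v$ lies in the span of the other vectors of $S$. Hence $S\setminus\{u,v\}$ has rank at most $K-1$ and at least $2K-1$ elements. ∎

### D. The Algorithm

Put $\rho=\lfloor m/2\rfloor$, which is $\lceil K/2\rceil$ on a 2-connected graph and $K$ otherwise. Let $B_j$ be the set of agents within $\rho$ hops of $j$. A tree with at most $m$ vertices has radius at most $\rho$, so every connected coalition of at most $m$ agents lies in some $B_j$.

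Consider the dynamics

$$\dot x=\sum_{j\in\mathcal V}v_{B_j}(x),\qquad x(0)\in X,\tag{13}$$

and write $\eta(x)=\sum_j\|v_{B_j}(x)\|^2$. This is a local version of the common descent flow studied in [19]. The next lemma shows that, near a Pareto optimum, the local directions control the centralized one.

*Lemma 7:* Let Assumptions 1 and 2 hold, let $b$ be regular, and let $N\ge2K-1$. For each Pareto optimum $x^*$, there is $\kappa>0$ such that $\|v_{\mathcal V}(x)\|^2\le\kappa\,\eta(x)$ for all $x\in X$ near $x^*$.

*Proof:* Put $\Gamma^*=\Gamma(x^*)$. By Lemma 2, $\Gamma^*w^*$ is a constant vector for some $w^*\in\Delta$, so $\mathcal V$ has rank at most $K$. The rank equals $K$ because $\Gamma^*\notin Y$. Since $\Gamma^*\notin Z$, the set $J$ of agents $j$ for which $B_j$ has rank $K$ is nonempty. For $j\in J$, the kernel of $\Pi_{B_j}\Gamma^*$ is spanned by $w^*$. This matrix is therefore injective on $Q=\{y\in\mathbb R^K:\mathbf 1^Ty=0\}$.

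Call $\phi\in\mathbb R^N$ *affine on $S$* if $\Pi_S(\phi-\Gamma^*y)=0$ for some $y$. By subtracting a multiple of $w^*$, we may take $y\in Q$. We claim that a vector that is affine on every $B_j$, $j\in J$, is affine on $\mathcal V$.

Suppose that $\phi$ violates the claim, and let $\Gamma^\epsilon=\Gamma^*+\epsilon\phi\mathbf 1^T$ with $\epsilon\ne0$. Since $\Gamma^\epsilon w^*=\Gamma^*w^*+\epsilon\phi$, the matrices $[\Gamma^\epsilon,\mathbf 1]$ and $[\Gamma^*,\mathbf 1,\phi]$ have the same column space. At $\Gamma^\epsilon$, the set $\mathcal V$ thus has rank $K+1$. The sets $B_j$ with $j\in J$ keep rank $K$. The other sets $B_j$ gain at most one in rank, so their ranks are at most $K$. Hence $\Gamma^\epsilon\in Z$ for all $\epsilon\ne0$, contrary to $\Gamma^*\notin\overline Z$.

Fix $j_0\in J$, and consider the linear map

$$\Lambda_x\big(\phi,(y_j)_{j\in J}\big)=\big(\Pi_{B_j}(\phi-\Gamma(x)y_j)\big)_{j\in J}$$

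on the space defined by $\mathbf 1^T\phi=0$, $y_j\in Q$ and $y_{j_0}=0$. It is injective at $x^*$. Indeed, for an element of its kernel, the claim gives $\phi=\Pi_{\mathcal V}\Gamma^*y$ with $y\in Q$. The component $j_0$ forces $y=0$. Then $\phi=0$, and every $y_j=0$.

By continuity, there is $\kappa$ such that $\|\phi\|^2\le\kappa\|\Lambda_x(\phi,(y_j))\|^2$ on this space for all $x$ near $x^*$. Take

$$\phi=\Pi_{\mathcal V}\Gamma(x)w_{B_{j_0}},\qquad y_j=w_{B_{j_0}}-w_{B_j}.$$

Then $\|v_{\mathcal V}(x)\|\le\|\phi\|$, and the $j$th component of $\Lambda_x$ is $-v_{B_j}(x)$. ∎

**Theorem 3:** Let Assumptions 1 and 2 hold, and let $b$ be regular. For every $x(0)\in X$, (13) has a solution, and every maximal solution has the following properties.

1. It exists for all $t\ge0$ and stays in $X$, and each $F^k(x(t))$ is nonincreasing.
2. It converges to a Pareto optimum $x^*$.
3. If $N\ge2K-1$, then $\|x(t)-x^*\|\le Me^{-\omega t}$ for some $M,\omega>0$ that depend on the instance and the solution.

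*Proof:* The vector field is continuous and orthogonal to $\mathbf 1$, so solutions exist and remain feasible. By (3),

$$\frac{d}{dt}F^k(x(t))\le-\eta(x(t)),\qquad k=1,\dots,K.\tag{14}$$

Sublevel sets of $F^1$ are compact. Hence the solution is bounded and global, and $\int_0^\infty\eta\,dt<\infty$.

Choose $t_n\to\infty$ with $\eta(x(t_n))\to0$ and $x(t_n)\to x^*$. Then $\eta(x^*)=0$, so no $B_j$ can improve $x^*$. Thus $x^*$ is $m$-locally optimal, and it is Pareto optimal by Theorem 2. By monotonicity, every limit point $y$ has $F(y)=F(x^*)$. Part 4) of Lemma 2 gives $y=x^*$.

For the rate, let $L(t)=\int_t^\infty\eta(x(s))\,ds$. By (14), $L(t)\le F^k(x(t))-F^k(x^*)$ for every $k$. Average these inequalities with the weights $w_{\mathcal V}$ at $x=x(t)$. Strong convexity and $\mathbf 1^T(x-x^*)=0$ give

$$L\le-v_{\mathcal V}(x)^T(x-x^*)-\frac\mu2\|x-x^*\|^2\le\frac{\|v_{\mathcal V}(x)\|^2}{2\mu}.$$

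For large $t$, Lemma 7 now yields $\dot L=-\eta\le-(2\mu/\kappa)L$, so $L$ decays exponentially. Finally, $\|\dot x\|^2\le N\eta$ implies $\|x(t+1)-x(t)\|\le\sqrt{NL(t)}$. Summing over successive unit intervals proves 3). ∎

> **Algorithm 1: Implementation of (13) at agent $i$**
>
> *Initialization:* Set $x_i(0)=d_i$ and $\rho=\lfloor m/2\rfloor$.
>
> *Local computation:* Collect $g_j$ for $j\in B_i$ and form their mean $\bar g_i$. Choose $w_i\in\Delta$ to minimize $\sum_{j\in B_i}\big(w_i^T(g_j-\bar g_i)\big)^2$. Send $w_i$ and $\lambda_i=w_i^T\bar g_i$ to $B_i$.
>
> *Trade:* Apply $\dot x_i=\sum_{j\in B_i}(\lambda_j-w_j^Tg_i)$.

*Remark 3:* Each agent solves a quadratic program in $K$ variables, and no consensus protocol is run on weights or multipliers. The limit is at least as good as the initial allocation in every objective. Unlike the method of [1], the algorithm does not select a most preferred Pareto point, and it shares marginal costs over $\rho$ hops.

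## IV. EXAMPLES

The examples below are exact constructions, and no numerical simulation is used. By Lemma 2, an allocation is not Pareto optimal if its points $g_i$ affinely span $\mathbb R^K$. Also, any value of $\Gamma(d)$ at the allocation $d=(d_1,\dots,d_N)$ can be obtained by choosing $b$.

### A. Coalitions of $K$ Agents Are Too Small

*Proposition 1:* Let $N\ge K+1$, and let Assumption 1 hold. For a nonempty open set of $b$, the allocation $d$ is not Pareto optimal, although no set of at most $K$ agents can improve it.

*Proof:* Choose $N$ points in the hyperplane $\mathbf 1^\perp\subset\mathbb R^K$ so that any $K$ of them are affinely independent. After any sufficiently small perturbation, every $K$ points still lie in a hyperplane with a positive normal. By Lemma 2, those agents cannot improve $d$. The perturbed configurations that affinely span $\mathbb R^K$ form a nonempty open set. ∎

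### B. A Path Can Require $2K$ Agents

*Proposition 2:* Let $K\ge2$, and let $\mathcal G$ be the path $1,\dots,N$ with $N\ge2K$. There are strongly convex quadratics $f_i^k$ and a nonempty open set of $b$ for which some $(2K-1)$-locally optimal allocation is not Pareto optimal.

*Proof:* Take distinct positive vectors $w,\tilde w\in\Delta$. Put $q_i=w$ for even $i$ and $q_i=\tilde w$ for odd $i$, and let $f_i^k(s)=\frac12q_i^k(s-d_i)^2$. Let $z_1,\dots,z_{K-1}$ be an affine basis of $\{z:w^Tz=\tilde w^Tz=0\}$. Choose $b$ so that, at $x=d$,

$$\begin{aligned}
&g_{2j}=g_{2j+1}=z_j&&(1\le j\le K-1),\\
&w^Tg_1=0\ne\tilde w^Tg_1,\\
&\tilde w^Tg_i=0\ne w^Tg_i&&(i\ge2K).
\end{aligned}$$

These points affinely span $\mathbb R^K$.

Keep the $q_i$ fixed, and consider the system

$$\begin{aligned}
w^Tg_i(x_i)&=\lambda&&(1\le i\le2K-1),\\
\tilde w^Tg_i(x_i)&=\tilde\lambda&&(2\le i\le N),\\
\mathbf 1^Tx&=\mathbf 1^Td
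\end{aligned}\tag{15}$$

in the unknowns $x,\lambda,\tilde\lambda$ and $w,\tilde w$ in the relative interior of $\Delta$. Every connected set of at most $2K-1$ agents lies in one of the two index ranges. So every solution is $(2K-1)$-locally optimal. We have constructed one solution, with $\lambda=\tilde\lambda=0$. It remains to show that the Jacobian of (15) has full row rank there.

Let $(c,\tilde c,\theta)$ be a left null vector, with $c$ and $\tilde c$ extended by zero outside their ranges. The columns for $\lambda$ and $w$ show that $\sum_ic_i=0$ and that $\sum_ic_ig_i$ is a multiple of $\mathbf 1$. This multiple is orthogonal to $w$, so it is zero. Thus $c$ is a dependency, and likewise so is $\tilde c$. Applying $\tilde w^T$ to $\sum_ic_ig_i=0$ gives $c_1=0$.

The column for $x_i$ gives

$$(c_iw+\tilde c_i\tilde w)^Tq_i+\theta=0.\tag{16}$$

For $i=1$ this yields $\theta=0$, and for $i\ge2K$ it then yields $\tilde c_i=0$. The $z_j$ are affinely independent, so $c_{2j+1}=-c_{2j}$ and $\tilde c_{2j+1}=-\tilde c_{2j}$. By (16), the vector $c_{2j}w+\tilde c_{2j}\tilde w$ is orthogonal to both $w$ and $\tilde w$, so it vanishes. Hence $c=\tilde c=0$.

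The implicit function theorem gives a nearby solution of (15) for every nearby $b$. Its points still affinely span $\mathbb R^K$. ∎

These propositions also show that the radius in Algorithm 1 cannot be reduced in general. On a ring, a radius below $\lceil K/2\rceil$ reaches at most $K$ agents. On a path, a radius below $K$ reaches at most $2K-1$. The allocations above are then equilibria of (13).

### C. Exceptional Coefficients Must Be Excluded

*Proposition 3:* Let $K\ge2$, let Assumptions 1 and 2 hold, and let $\mathcal G$ have diameter $n\ge2$. For some $b$, the allocation $d$ is $n$-locally optimal but not Pareto optimal.

*Proof:* Take agents $u,v$ at distance $n$. Set $g_u=(2,-1,1,\dots,1)$, $g_v=(-1,2,1,\dots,1)$, and $g_i=0$ for all other agents. A connected coalition of at most $n$ agents misses $u$ or $v$. One of the weights $(\frac13,\frac23,0,\dots,0)$ and $(\frac23,\frac13,0,\dots,0)$ then satisfies part 3) of Lemma 2. A weight for the whole network would be orthogonal to $g_u+g_v$, all of whose entries are positive. This is impossible. ∎

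### D. The Microgrid Ring

The examples of [1] have $K=3$ quadratic objectives on rings of 6 and 120 microgrids. Fix the loads and the positive quadratic coefficients, and draw the linear coefficients from any joint density. With probability one, every allocation that is not Pareto optimal can be improved by four consecutive microgrids, and Algorithm 1 converges exponentially with two-hop communication.

One-hop neighborhoods contain only three microgrids, so they fail for an open set of coefficients. If one link is removed, Theorems 2 and 3 apply with six microgrids and three hops. Proposition 2 shows that these larger numbers can be necessary.

## V. CONCLUSION

For one resource and $K$ separable, smooth, strongly convex objectives, Pareto optimality is generically a local property. Connected coalitions of $K+1$ agents detect it on 2-connected graphs, and those of $2K$ agents detect it on all connected graphs. Neither bound can be lowered for its class of graphs. Local common descent therefore generically reaches a Pareto optimum without prescribed weights or a network-wide step. The corresponding thresholds for several resources or for capacity constraints remain open, as do explicit bounds on the convergence rate.
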